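# A short proof of the carved central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a pilot sample chooses the parameters of a study and a second sample arrives later, data carving pools the two and conditions on the choice. The carved central limit theorem of Panigrahi (2019) says that the pivot built for Gaussian data remains asymptotically uniform in non-parametric families, even when the probability of selection vanishes. Its proof uses an auxiliary Gaussian randomization, Stein's method, derivative bounds for the pivot and a moderate deviation theorem for convex sets.

We replace these with one exponential tilt of the pilot sample and one Fourier inversion. The argument treats the sequence and multivariate models together, weakens the moment assumption, and extends the range of rare alternatives from $o(n^{1/6})$ to $o(n^{1/4})$. When the multivariate law conditions on exact values of discarded statistics, we use two regularity conditions that the original statement omits. We show that it is false if either is deleted.

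## 1. Introduction

A study often has two stages. A pilot sample suggests which effects deserve attention, and further data are collected to measure them. Pooling the samples as if no choice had been made overstates the effects, while discarding the pilot wastes information. Data carving (Fithian et al., 2014) pools the samples and conditions on the selection. For Gaussian data this gives exact pivots, in the manner of Lee et al. (2016).

Outside the Gaussian model, the obstacle is that conditioning divides by the probability of selection. This probability may vanish much faster than the error in the central limit theorem (CLT). Tibshirani et al. (2018) work where it stays away from zero, and Rasines and Young (2023) let it decay slowly. Tian and Taylor (2018) and Bakshi et al. (2026) reach rare selections by designing an external randomization.

In carving, the sample split dictates the randomization. For this case, Panigrahi (2019, Theorems 10 and 11) gives a carved CLT that allows rare selections. We refer to that version as [P]; the work later appeared as Panigrahi (2023). We first describe the theorem through its screening example.

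### 1.1. Carving: two independent stages

Let $\zeta_{1,n},\dots,\zeta_{n,n}$ be i.i.d. from a law $\mathbb P_n$ on $\mathbb R^d$, with mean $\beta_n$ and fixed positive definite covariance $\Sigma$. The first $n_1$ observations form the pilot, and $n_2=n-n_1$. As in [P], the ratio $\rho^2=n_2/n_1>0$ is fixed. Put $\kappa=\sqrt{1+\rho^2}$ and
$$
\xi_{i,n}=\Sigma^{-1/2}(\zeta_{i,n}-\beta_n),\qquad 
X_n=\frac1{\sqrt{n_1}}\sum_{i\le n_1}\xi_{i,n},\qquad 
Y_n=\frac1{\sqrt{n_2}}\sum_{i>n_1}\xi_{i,n}.
$$
The vectors $X_n$ and $Y_n$ are independent, and the pooled statistic is
$$
Z_n=\sqrt n\,\bar\zeta_n=\sqrt n\beta_n+\kappa^{-1}\Sigma^{1/2}(X_n+\rho Y_n).\tag{1.1}
$$
Throughout, we assume

**(M)** $\ \sup_n\mathbb E\exp(\eta|\xi_{1,n}|)<\infty$ for some $\eta>0$.

The families (3.12) and (4.5) of [P] ask for a sub-Gaussian moment, which is stronger. That bound must be read as uniform in $n$, since otherwise even the ordinary CLT can fail.

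The screen selects the coordinates $j$ for which $\sqrt{n_1}\,\bar\zeta^{(j)}_{n_1}$ exceeds a fixed threshold $\lambda^{(j)}$. Inference conditions on the selected set $E$ and on the value $R_n$ of the discarded statistics $\sqrt n\,\bar\zeta^{(-E)}_{n_1}$. Listing the selected coordinates first, this event is
$$
\sqrt n\,\bar\zeta_{n_1}\in r_n+Q_E(0,\infty)^k,\qquad k=|E|,\quad Q_E=[I\ \ 0]^T,\quad r_n=(\kappa\lambda^{(E)},R_n).
$$
Equivalently, $X_n\in K_n$, where
$$
K_n=c_n+A(0,\infty)^k,\qquad A=\Sigma^{-1/2}Q_E,\qquad c_n=\kappa^{-1}\Sigma^{-1/2}(r_n-\sqrt n\beta_n).\tag{1.2}
$$
We allow any vectors $c_n$ and any fixed $d\times k$ matrix $A$ of rank $k\ge1$.

### 1.2. A carved law and its pivot

The *carved law* is the law of $(X_n,Y_n)$ given $X_n\in K_n$. For $k=d$ this is ordinary conditioning. For $k<d$, we restrict the continuous density of $X_n$ to $K_n$ and normalize it with respect to $k$-dimensional Lebesgue measure. In both cases $Y_n$ keeps its law and stays independent of $X_n$.

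A linear change of variables turns this into the carved likelihood of [P, Lemma 2]. Our proof shows that it is well defined for large $n$. Write $\widetilde{\mathbb E}_{\mathbb P_n}$ for carved expectations, and $\widetilde{\mathbb E}_\Phi$ when the data are $\mathcal N(\beta_n,\Sigma)$.

The pivot $\mathcal P_j$ for $\beta_n^{(j)}$ is that of [P, Proposition 1]. Under the Gaussian carved law, take the conditional survival function of $Z_n^{(j)}$ given
$$N_n^{(j)}=Z_n-\Sigma e_jZ_n^{(j)}/\Sigma_{jj},$$
and evaluate it at the data.

To express this pivot, let $v=\Sigma^{1/2}e_j/\sqrt{\Sigma_{jj}}$, a unit vector, and let $\Pi=I-vv^T$. For $s\in\mathbb R^d$ and a probability measure $\mu$ on $\mathbb R^d$, define
$$
\Psi(s,\mu)=\frac{\int\bar\Phi\big(v\cdot(s-u)/\rho\big)\,e^{-|\Pi(s-u)|^2/2\rho^2}\,\mu(du)}{\int e^{-|\Pi(s-u)|^2/2\rho^2}\,\mu(du)},\tag{1.3}
$$
where $\bar\Phi$ is the standard normal survival function. We write $\Rightarrow$ for weak convergence.

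**Lemma 1.**

(a) *If $U\sim\mu$ and $G\sim\mathcal N(0,I)$ are independent, then $\Psi(U+\rho G,\mu)\sim\mathrm{Unif}(0,1)$.*

(b) *For any $\theta\in\mathbb R^d$, we have $\mathcal P_j=\Psi(X_n-\theta+\rho Y_n,\mu)$, where $\mu$ is the Gaussian carved law of $X_n-\theta$.*

(c) *If $s_n\to s$ and $\mu_n\Rightarrow\mu$, then $\Psi(s_n,\mu_n)\to\Psi(s,\mu)$.*

### 1.3. Asymptotic validity of the pivot

**Question 1.** When does $\mathcal P_j\Rightarrow\mathrm{Unif}(0,1)$ under the carved law? Equivalently, when does
$$
\big|\widetilde{\mathbb E}_{\mathbb P_n}[H(\mathcal P_j)]-\widetilde{\mathbb E}_\Phi[H(\mathcal P_j)]\big|\to0\tag{1.4}
$$
hold for every bounded continuous $H$?

The answer in [P] is stated for smooth $H$, in terms of
$$
\sqrt n\alpha_n=\rho^{-1}(Q_E^T\Sigma^{-1}Q_E)^{-1/2}Q_E^T\Sigma^{-1}(r_n-\sqrt n\beta_n).\tag{1.5}
$$
Theorem 11 there asserts (1.4) for local alternatives, where $\sqrt n\alpha_n=O(1)$. It also asserts (1.4) for rare alternatives, where $\sqrt n\alpha_n$ diverges along certain fixed directions at a rate $o(n^{1/6})$. Theorem 10 is the counterpart for the sequence model, whose coordinates are independent.

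### 1.4. Towards a short proof: contributions

Our proof rests on three observations.

1. Selection affects only $X_n$, and the pivot is continuous in the sense of Lemma 1. The ordinary CLT therefore suffices for $Y_n$, and no derivative of the pivot is needed.
2. After a tilt at the point of $K_n$ nearest the origin, selection acts through a weight that is the same for Gaussian and non-Gaussian data. The exponentially small constants cancel, so we never estimate the selection probability.
3. This weight decreases along rays. A local normal approximation therefore survives conditioning, whichever constraints are active.

The ingredients are classical. Tilting goes back to Cramér (1938). Tilting at a dominating point is developed in Ney (1983) and in Einmahl and Kuelbs (2004), on which [P] relies. Lemma 3 follows the Fourier proof of the local limit theorem (Gnedenko and Kolmogorov, 1954; Richter, 1957; Statulevičius, 1965). Smoothing by a small independent perturbation appears in Stone (1965) and Chaganty and Sethuraman (1993).

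In selective inference, Drysdale (2023) writes the Gaussian carved statistic as a truncated normal plus an independent normal. Tibshirani et al. (2018) use continuous mapping for selective pivots. Our contribution is the combination of these ideas.

From the literature we use only Fourier inversion, Plancherel's identity, Lyapunov's CLT and basic facts on weak convergence. Sections 2 and 3 treat the pilot, and Section 4 answers Question 1. All proofs are in the Appendix.

## 2. Selection seen from the nearest point

Let $\theta_n$ be the point of the closure $\bar K_n$ nearest the origin. The set $\bar K_n-\theta_n$ lies in the column space of $A$. With $du$ denoting Lebesgue measure on that space, define
$$
\nu_n(du)=e^{-\theta_n\cdot u}\,1\{\theta_n+u\in\bar K_n\}\,du.
$$
Let $\phi$ be the $\mathcal N(0,I)$ density on $\mathbb R^d$. Since $\phi(\theta_n+u)\propto e^{-\theta_n\cdot u}\phi(u)$, the Gaussian carved law of $X_n-\theta_n$ is
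$$
\mu_n(du)\propto\phi(u)\,\nu_n(du).\tag{2.1}
$$
Below, $C$ denotes a finite constant that does not depend on $n$ and may change between occurrences.

**Lemma 2.** *We have $0<\int e^{-|u|}d\nu_n\le C\int\phi\,d\nu_n<\infty$. Consequently $\int|u|\,d\mu_n\le C$, and $(\mu_n)$ is tight.*

## 3. A transfer of CLT for the pilot

When $k<d$, the carved law evaluates a density on a null set, so some control of that density is required. In this case only, we assume

**(D)** For some fixed $\ell$, the sum $\xi_{1,n}+\dots+\xi_{\ell,n}$ has a density bounded uniformly in $n$.

If the law of $\xi_{1,n}$ does not change with $n$, this says that the statistic has a bounded density for at least one sample size.

When $k=d$ we assume no density and smooth the pilot slightly, as a device of proof. Let $V_0$ be independent of the data, with a fixed $C^\infty$ density compactly supported in $(0,1)^d$. Set
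$$
X_n^*=X_n+\delta_nV,\qquad \delta_n=n_1^{-1/4},\qquad 
V=\begin{cases}AV_0,&k=d,\\ 0,&k<d.\end{cases}
$$

**Lemma 3.** *Assume (M), $|\theta_n|=o(n^{1/4})$, and (D) if $k<d$. For large $n$, the vector $X_n^*$ has a continuous density $f_n$. The tilted and recentered density*
$$
g_n(u)=\frac{e^{\theta_n\cdot(\theta_n+u)}f_n(\theta_n+u)}{\mathbb E\,e^{\theta_n\cdot X_n^*}}
$$
*satisfies $\sup_u e^{|u|}\,|g_n(u)-\phi(u)|\to0$.*

Given $X_n^*\in K_n$, the law of $X_n^*-\theta_n$ is proportional to $g_n\nu_n$. This is (2.1) with $g_n$ in place of $\phi$, and Lemmas 2 and 3 compare the two.

**Proposition 1.** *Under the assumptions of Lemma 3, suppose that $\mu_n\Rightarrow\mu$ along a subsequence. Then the carved law of $X_n-\theta_n$ converges weakly to $\mu$ along the same subsequence.*

## 4. A carved CLT

**Theorem 1.** *Assume (M), and (D) if $k<d$. If $\operatorname{dist}(0,K_n)=o(n^{1/4})$, then $\mathcal P_j\Rightarrow\mathrm{Unif}(0,1)$ under the carved law. That is, (1.4) holds for every bounded continuous $H$.*

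We take the sequence model first. The following corollary contains Theorem 10 of [P].

**Corollary 1.** *Suppose that the coordinates are independent and (M) holds. Then (1.4) holds for $j\in E$ whenever $\max(-\sqrt n\beta_n^{(j)},0)=o(n^{1/4})$.*

In the multivariate model, $\alpha_n$ measures only the component of $c_n$ in the column space of $A$. The other component is controlled by

**(R)** $\ |R_n-\sqrt n\beta_n^{(-E)}|=o(n^{1/4})$.

Before selection, the discarded statistics have mean $\sqrt n\beta_n^{(-E)}$ and fixed covariance. Thus (R) excludes only extreme values of them.

**Corollary 2.** *In the screening example with general $\Sigma$, assume (M). If some coordinate is discarded, assume also (D) and (R). Then (1.4) holds whenever $|\sqrt n\alpha_n|=o(n^{1/4})$.*

This covers every local and rare alternative in Theorem 11 of [P], with no restriction on direction. That theorem presupposes densities but lists neither (D) nor (R). Read literally, it is false, and neither condition can be deleted.

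**Proposition 2.** *Let $d=2$, $\Sigma=I$, $\beta_n=0$, $\lambda=(-1,1)$ and $E=\{1\}$, so that $\sqrt n\alpha_n$ is constant. Then (1.4) fails for some smooth, compactly supported $H$ in each of the following cases:*

(a) *$R_n=0$, for a suitable uniformly sub-Gaussian array with smooth densities;*

(b) *$R_n=-\kappa n_1^{1/4}$, for a suitable fixed law with bounded support and bounded density.*

Part (b) also shows that the order $o(n^{1/4})$ cannot be relaxed to $O(n^{1/4})$, either in (R) or in Theorem 1.

**Example 4.1.** *Conditioning on the selected set alone.* The event that the screen selects exactly $E$ is an orthant for the pilot mean. Taking it open gives (1.2) with $k=d$, $r_n=\kappa\lambda$, and $Q_E$ replaced by a diagonal matrix of signs. If this orthant is at distance $o(n^{1/4})$ from the origin, Theorem 1 validates the corresponding pivot under (M) alone. The coordinates may be dependent and the data may be discrete.

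## 5. Concluding perspectives and future directions

Keeping the two stages separate reduces carved inference to a statement about the pilot sample. At the nearest point of the selection region, local and rare alternatives then admit the same argument.

The proof bypasses the additive Gaussian randomization in Sections 2–4 of [P], and we make no claim about the finite-sample rates stated there. Like the original theorems, ours concerns sample means with known covariance. Estimated covariances, and the linearization errors that arise in regression, would need separate control under the tilted law.

## References

Bakshi, S., L. Gao, Z. Gao, and S. Panigrahi (2026). Flexible inference for winners with conditional validity. *arXiv:2607.18545*.

Chaganty, N. R. and J. Sethuraman (1993). Strong large deviation and local limit theorems. *The Annals of Probability* 21, 1671–1690.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles* 736, 5–23.

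Drysdale, E. (2023). A parametric distribution for exact post-selection inference with data carving. *arXiv:2305.12581*.

Einmahl, U. and J. Kuelbs (2004). Moderate deviation probabilities for open convex sets: nonlogarithmic behavior. *The Annals of Probability* 32, 1316–1355.

Fithian, W., D. Sun, and J. Taylor (2014). Optimal inference after model selection. *arXiv:1410.2597*.

Gnedenko, B. V. and A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* 44, 907–927.

Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *The Annals of Probability* 11, 158–167.

Panigrahi, S. (2019). Carving model-free inference. *arXiv:1811.03142*, version dated January 8, 2019. Cited as [P].

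Panigrahi, S. (2023). Carving model-free inference. *The Annals of Statistics* 51, 2318–2341.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Richter, W. (1957). Local limit theorems for large deviations. *Theory of Probability and Its Applications* 2, 206–220.

Statulevičius, V. A. (1965). Limit theorems for densities and asymptotic expansions for distributions of sums of independent random variables. *Theory of Probability and Its Applications* 10, 582–595.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *The Annals of Mathematical Statistics* 36, 546–551.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *The Annals of Statistics* 46, 679–710.

Tibshirani, R. J., A. Rinaldo, R. Tibshirani, and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. *The Annals of Statistics* 46, 1255–1287.

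van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## 6. Appendix

### A. Proofs in Sections 1 and 2

**Proof. Lemma 1:** Put $S=U+\rho G$. Given $U=u$, the variables $v\cdot S$ and $\Pi S$ are independent. The first is $\mathcal N(v\cdot u,\rho^2)$, and the second has density proportional to $e^{-|\Pi(s-u)|^2/2\rho^2}$ at $\Pi s$. Bayes' formula gives
$$
\Psi(s,\mu)=\mathbb P(v\cdot S>v\cdot s\mid\Pi S=\Pi s).
$$
This conditional law is continuous, so (a) is the probability integral transform.

For (b), note that $Z_n^{(j)}=\sqrt{\Sigma_{jj}}\;v\cdot\Sigma^{-1/2}Z_n$ and $N_n^{(j)}=\Sigma^{1/2}\Pi\Sigma^{-1/2}Z_n$. Take $S=X_n-\theta+\rho Y_n$. By (1.1), $Z_n^{(j)}$ is an increasing affine function of $v\cdot S$, and $N_n^{(j)}$ is a one-to-one affine function of $\Pi S$. The display above is therefore the definition of the pivot.

For (c), let $U_n\sim\mu_n$, so that $s_n-U_n\Rightarrow s-U$. Both integrals in (1.3) are expectations of bounded continuous functions of this vector, and the limiting denominator is positive. $\square$

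**Proof. Lemma 2:** The set $\bar K_n-\theta_n$ is convex, $k$-dimensional and contains $0$. Since $\theta_n$ is the nearest point, $\theta_n\cdot u\ge0$ on this set. Hence the density $w$ of $\nu_n$ satisfies $w(ru)\le w(u)\le1$ for $r\ge1$.

Let $B_r$ be the ball of radius $r$ about $0$. Then $0<\nu_n(B_1)<\infty$, and scaling gives $\nu_n(B_r)\le(1+r^k)\nu_n(B_1)$ for all $r>0$. Therefore
$$
\int e^{-|u|}d\nu_n=\int_0^\infty e^{-r}\nu_n(B_r)\,dr\le(1+k!)\,\nu_n(B_1)\le C\int\phi\,d\nu_n<\infty.
$$
The moment bound follows from $|u|\phi(u)\le Ce^{-|u|}$. $\square$

### B. Proofs in Section 3

**Proof. Lemma 3:** Write $m=n_1$, $\theta=\theta_n$, $\delta=\delta_n$ and $L(z)=\mathbb E e^{z\cdot\xi_{1,n}}$, with the dot product extended bilinearly to $\mathbb C^d$. Under the tilt by $e^{\theta\cdot X_n^*}$, the vector $X_n^*-\theta$ has Laplace transform $\psi_n\omega_n$, where
$$
\psi_n(z)=e^{-\theta\cdot z}\left(\frac{L((\theta+z)/\sqrt m)}{L(\theta/\sqrt m)}\right)^m,\qquad
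\omega_n(z)=\frac{\mathbb Ee^{\delta(\theta+z)\cdot V}}{\mathbb Ee^{\delta\theta\cdot V}}.
$$
Fix $s\in\{-1,1\}^d$ and put $z=s+it$. It suffices to prove
$$
\int_{\mathbb R^d}\big|\psi_n(z)\omega_n(z)-e^{z\cdot z/2}\big|\,dt\to0.\tag{6.1}
$$
Indeed, Fourier inversion then gives a continuous density with $\sup_u e^{s\cdot u}|g_n(u)-\phi(u)|\to0$, and $|u|\le\max_s s\cdot u$.

*Low frequencies.* By (M), the derivatives of $L$ up to order three are bounded on $|y|\le\eta/2$, uniformly in $n$. Since $\xi_{1,n}$ has mean $0$ and covariance $I$, on a fixed complex ball about $0$ we have
$$
\log L(y)=y\cdot y/2+\Lambda(y),\qquad|\nabla\Lambda(y)|\le C|y|^2 .
$$
Choose $c>0$ small. For $|t|\le c\sqrt m$ and large $n$, we get $\psi_n(z)=\exp\{z\cdot z/2+\varepsilon_n(z)\}$, where
$$
\varepsilon_n(z)=m\Big\{\Lambda\Big(\frac{\theta+z}{\sqrt m}\Big)-\Lambda\Big(\frac{\theta}{\sqrt m}\Big)\Big\},\qquad
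|\varepsilon_n(z)|\le C|z|\,\frac{|\theta|^2+|z|^2}{\sqrt m}\le C|z|+\frac{|z|^2}4.\tag{6.2}
$$
The first bound gives $\varepsilon_n(z)\to0$ for each $t$. Since $V$ is bounded and $\delta\theta\to0$, we also have $\omega_n(z)\to1$ and $|\omega_n(z)|\le\omega_n(s)\le C$. The second bound then dominates $|\psi_n\omega_n|$ by $Ce^{C|t|-|t|^2/4}$.

Dominated convergence settles the range $|t|\le c\sqrt m$ in (6.1). As $e^{z\cdot z/2}$ is integrable in $t$, it remains to show that
$$
J_n=\int_{|t|>c\sqrt m}|\psi_n(z)\omega_n(z)|\,dt\to0 .
$$

*High frequencies, $k=d$.* Here $\omega_n(z)$ is the Fourier transform at $\delta t$ of a smooth function. That function has fixed compact support, and each of its derivatives is bounded uniformly in $n$. Integration by parts gives $|\omega_n(z)|\le C(\delta|t|)^{-2d-1}$. Since $|\psi_n(z)|\le\psi_n(s)\le C$,
$$
J_n\le C\delta^{-2d-1}m^{-(d+1)/2}=Cm^{-1/4}.
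$$

*High frequencies, $k<d$.* Now $\omega_n=1$. Let $p$ be the density in (D), and put
$$
h=(\theta+s)/\sqrt m\to0,\qquad \chi(t)=L(h+it)/L(h).
$$
Then $\chi^\ell$ is the characteristic function of the density $p_h(x)=e^{h\cdot x}p(x)/L(h)^\ell$. By (M) and (D),
$$
\int p_h^2\le\|p\|_\infty L(2h)^\ell/L(h)^{2\ell}\le C,
$$
so $\int|\chi|^{2\ell}\le C$ by Plancherel's identity.

We claim that $|\chi(t)|\le q$ for $|t|>c$, with $q<1$ independent of $n$. For a suitable phase $a$,
$$
1-|\chi(t)|^\ell=\int\{1-\cos(t\cdot x-a)\}\,p_h(x)\,dx .
$$
By (M), a fixed ball has $p_h$-mass at least $3/4$. Within it, the set where $1-\cos(t\cdot x-a)<\epsilon$ is covered by $O(1+|t|)$ slabs of width $O(\sqrt\epsilon/|t|)$. Its volume is thus $O(\sqrt\epsilon)$, uniformly in $a$ and $|t|>c$. By Cauchy–Schwarz, its $p_h$-mass is at most $1/4$ for a small fixed $\epsilon$. The integral is then at least $\epsilon/2$, which proves the claim.

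Finally, $|\psi_n(z)|=\psi_n(s)|\chi(t/\sqrt m)|^m$, so $J_n\le Cm^{d/2}q^{m-2\ell}\to0$. $\square$

**Proof. Proposition 1:** Lemmas 3 and 2 give
$$
\int|g_n-\phi|\,d\nu_n\le o(1)\int e^{-|u|}d\nu_n=o(1)\int\phi\,d\nu_n .
$$
Thus $\int g_n\,d\nu_n$ is positive and finite for large $n$. After normalizing, we obtain in total variation
$$
\big\|\mathrm{Law}(X_n^*-\theta_n\mid X_n^*\in K_n)-\mu_n\big\|_{TV}\to0.\tag{6.3}
$$
If $k<d$, then $X_n^*=X_n$ and we are done.

If $k=d$, we remove the smoothing. Put $y_n=\delta_nA(1,\dots,1)^T$. Since $V_0\in(0,1)^d$,
$$
\{X_n^*\in K_n+y_n\}\subset\{X_n\in K_n\}\subset\{X_n^*\in K_n\}.
$$
By (6.3), the probability of the first event given the third differs by $o(1)$ from
$$
\frac{\int_{K_n}\phi(x+y_n)\,dx}{\int_{K_n}\phi(x)\,dx}
=\int e^{-y_n\cdot(\theta_n+u)-|y_n|^2/2}\,\mu_n(du)
\ge e^{-|y_n|(|\theta_n|+C)-|y_n|^2/2}\to1 .
$$
The inequality uses Jensen's inequality and Lemma 2. Hence $\mathbb P(X_n\in K_n\mid X_n^*\in K_n)\to1$, and (6.3) remains true when we condition on $X_n\in K_n$ instead. Since $|X_n^*-X_n|\le C\delta_n\to0$, the result follows. $\square$

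### C. Proofs in Section 4

**Proof. Theorem 1:** By Lemma 2, every subsequence has a further subsequence along which $\mu_n\Rightarrow\mu$ for some probability measure $\mu$. Along it, Proposition 1, Lyapunov's CLT for $Y_n$ and independence give, under the carved law,
$$
X_n-\theta_n+\rho Y_n\Rightarrow U+\rho G,
$$
with $U\sim\mu$ and $G\sim\mathcal N(0,I)$ independent.

We use the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11): if $S_n\Rightarrow S$, and $F_n(s_n)\to F(s)$ whenever $s_n\to s$, then $F_n(S_n)\Rightarrow F(S)$. With Lemma 1 it yields
$$
\mathcal P_j=\Psi(X_n-\theta_n+\rho Y_n,\mu_n)\Rightarrow\Psi(U+\rho G,\mu)\sim\mathrm{Unif}(0,1).
$$
The limit law does not depend on the subsequence, so the whole sequence converges. For Gaussian data the pivot is exactly uniform by Lemma 1, and (1.4) follows. $\square$

**Proof. Corollaries 1 and 2:** Under independence, the other coordinates affect neither the pivot nor the carved law of coordinate $j$. Apply Theorem 1 to that coordinate, with $d=k=1$ and
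$$
\operatorname{dist}(0,K_n)=\max(\lambda^{(j)}-\sqrt{n_1}\beta_n^{(j)},0)\big/\sqrt{\Sigma_{jj}}.
$$

For general $\Sigma$, (1.5) reads $\sqrt n\alpha_n=(\kappa/\rho)(A^TA)^{-1/2}A^Tc_n$. So the projection of $c_n$ on the column space of $A$ has length $(\rho/\kappa)|\sqrt n\alpha_n|$. Also, $c_n$ differs from $\kappa^{-1}\Sigma^{-1/2}(0,R_n-\sqrt n\beta_n^{(-E)})$ by a vector in that space. Therefore
$$
\operatorname{dist}(0,K_n)\le|c_n|\le|\sqrt n\alpha_n|+C|R_n-\sqrt n\beta_n^{(-E)}|=o(n^{1/4}),
$$
where the second term is absent if $k=d$. Theorem 1 applies. $\square$

### D. Proof that the two conditions cannot be deleted

**Proof. Proposition 2:** Here $K_n=(-1,\infty)\times\{R_n/\kappa\}$. Let $U$ be a standard normal variable conditioned to exceed $-1$, and let $G$ be an independent standard normal variable. Write $\bar F$ for the survival function of $U+\rho G$. The weights in (1.3) cancel, leaving
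$$
\mathcal P_1=\bar F\big(X_n^{(1)}+\rho Y_n^{(1)}\big).
$$
Suppose that $X_n^{(1)}\Rightarrow U'$ under the carved law. Since $\bar F$ is continuous and strictly decreasing, the limit of $\mathcal P_1$ is uniform only if $U'+\rho G$ and $U+\rho G$ have the same law. It therefore suffices to arrange that $\mathbb EU'\ne\mathbb EU$.

(a) Take $n_1$ even. Begin with observations
$$
\xi^0=\tfrac12\big(\sqrt3\,\sigma_1-\sigma_2,\ \sigma_1+\sqrt3\,\sigma_2\big),
$$
where $\sigma_1,\sigma_2$ are independent fair signs. This law has mean $0$ and covariance $I$. The corresponding $X_n$ has finitely many atoms, including the origin. Since $\sqrt3$ is irrational, no other atom lies on the line $x^{(2)}=0$.

Now replace $\xi^0$ by $\sqrt{1-\tau^2}\,\xi^0+\tau G'$, with an independent $G'\sim\mathcal N(0,I)$. The density of $X_n$ becomes a finite mixture of normal densities with covariance $\tau^2I$. For fixed $n$, its normalized restriction to $K_n$ converges weakly to the point mass at the origin as $\tau\downarrow0$. Choosing $\tau=\tau_n$ small enough gives $U'=0$, whereas $\mathbb EU>0$.

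(b) Let $\xi$ be uniform on a centered equilateral triangle with a vertex on the negative first axis, scaled to have covariance $I$. Put $b=\tfrac12\mathbb E[\xi\,(\xi^{(2)})^2]$. Its first coordinate is a positive multiple of $\int_{-2}^1x(x+2)^3dx=81/10$, so $b^{(1)}>0$.

Here $\theta_n=(0,-n_1^{1/4})$, and $\nu_n$ is Lebesgue measure on $(-1,\infty)\times\{0\}$. Since
$$\nabla\Lambda(y)=\tfrac12\mathbb E[\xi\,(y\cdot\xi)^2]+O(|y|^3),$$
the remainder in (6.2) now satisfies $\varepsilon_n(z)\to b\cdot z$. All the bounds in the proof of Lemma 3 for $k<d$ remain valid when $|\theta_n|=O(n^{1/4})$. That proof therefore gives
$$\sup_ue^{|u|}|g_n(u)-\phi(u-b)|\to0.$$
Hence $U'$ is $\mathcal N(b^{(1)},1)$ conditioned to exceed $-1$. The mean of this exponential family is strictly increasing in $b^{(1)}$, so $\mathbb EU'>\mathbb EU$. $\square$
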